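# Optimal Error Bounds for Sample Path Selection in Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how reliably the optimal first action of a finite horizon stochastic dynamic program can be selected from $n$ sample trees. With $S$ states per period and action gap $\Delta$, the smallest attainable worst-case error probability has exponent $\Theta(n\Delta^2)\,e^{-\Theta(S/(n\Delta^2))}$. Hence error probability $\delta$ requires, and is attained with, a number of trees of order

$$\frac1{\Delta^2}\left(\frac{S}{\log\big(2+S/\log(1/\delta)\big)}+\log\frac1\delta\right).$$

The constants depend only on the horizon and the number of actions. The sample path optimal rule of Fu and Jin does not attain this bound. We show that it does attain the best worst-case decay rate as $n\to\infty$, even on countably infinite state spaces.

*Keywords:* stochastic dynamic programming; sample trees; probability of incorrect selection; minimax bounds; multilevel Monte Carlo.

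*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 62C20, 65C05.

## 1. Introduction

Suppose that a Markov decision process (MDP) with unknown transition probabilities can be simulated from its initial state, and that the best first action is wanted. Fu and Jin (2005) grow $n$ sample trees for each first action, pool the nodes that share a state, and apply backward induction. They prove that the probability of a wrong choice decays exponentially in $n$. With $S$ states, horizon $T$ and gap $\Delta$, however, their exponent is at most of order $n\Delta^2(\Delta/S)^{T-2}$. Their bound thus needs at least order $S^{T-2}/\Delta^T$ trees to be informative.

We replace that bound by an optimal one. For every fixed horizon $T\ge3$ and number of actions, we construct a selection rule on the same trees and prove a matching lower bound for all rules. The resulting sample size is tight up to constants simultaneously in $S$, $\Delta$ and the confidence level. Both bounds also hold for algorithms that choose their trajectories adaptively.

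Several later results bear on the problem. Feldman and Domshlak (2014) and Jonsson et al. (2020) give exponential and gap-dependent guarantees for trajectory-based planning, with sample sizes that grow with the size of the lookahead tree. Learning a near-optimal policy identifies the first action from order $S/\Delta^2$ trajectories, times logarithmic factors (Ménard et al. 2020, Zhang et al. 2023). Kalyanakrishnan, Shah and Guguloth (2025) analyze the empirical model through trajectory trees. Hu, Hu and Zhou (2026) find the asymptotic error rate for a fixed ergodic model. Sparse sampling (Kearns, Mansour and Ng 2002) avoids dependence on $S$ by restarting the simulator repeatedly at intermediate states, which the present data do not allow.

The closest results come from functional estimation. For additive functionals such as the $L_1$ distance, the plug-in estimator can be beaten by a factor $\log S$; see Valiant and Valiant (2011), Jiao, Han and Weissman (2018), and, at high confidence, Hao and Orlitsky (2019). This corresponds to a single minimization inside an expectation. Kong, Brunskill and Valiant (2020) show that, in linear contextual bandits, the optimal value can be estimated before a good policy can be learned. Our problem has arbitrarily many nested minimizations, and different paths share states.

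We handle the nesting by the multilevel method (Giles 2008), combined with classical signed versions of the quantum mean estimators of Brassard et al. (2002), Montanaro (2015) and Hamoudi (2021). The quantum form of this combination is due to Blanchet et al. (2025) and Sun, Wang and Blanchet (2026), where it loses logarithmic factors. Sharing one estimate among all visits to a state lets us avoid such losses. We also use the state splitting of Diakonikolas and Kane (2016). The lower bound follows the two-prior method, as in Cai and Low (2011).

Section 2 gives the model, and Section 3 proves the main theorem. Section 4 treats adaptive trajectories and returns to the rule of Fu and Jin. The technical lemmas are proved in the appendices.

## 2. Problem Setting

The process starts at $x_1$ and runs for $T\ge2$ periods. In period $k$ and state $x$, one of at most $A$ actions is chosen, where $A\ge2$. Action $a$ incurs a known cost $c_k(x,a)\in[0,1]$, and the next state has the unknown law $p_k(\cdot|x,a)$. Discount factors are absorbed into the costs. Costs are scaled so that their sum is at most 1 along every path of positive probability. With $J_{T+1}=0$, put

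$$Q_k(x,a)=c_k(x,a)+\sum_y p_k(y|x,a)J_{k+1}(y),\qquad J_k(x)=\min_a Q_k(x,a).$$

Write $Q(a)=Q_1(x_1,a)$. We assume that the first actions $a_1,\dots,a_m$ satisfy $Q(a_l)\ge Q(a_1)+\Delta$ for $l\ge2$, where $0<\Delta<1$.

A *sample tree* for $a_l$ starts with one transition from $(x_1,a_l)$. Every later node before period $T$ has one child for each feasible action. The children of a node may be dependent, with a joint law determined by its period and state. Different nodes sample independently. The data are $n$ independent trees for each first action.

The *sample path rule* estimates $p_k(\cdot|x,a)$ by the empirical frequencies in the trees for $a_l$, computes $\widehat Q(a_l)$ in that empirical model, and returns the set $\hat a_1(n)$ of minimizers. Theorem 3.1 of Fu and Jin (2005) states that

$$P(\hat a_1(n)\ne\{a_1\})\le 2A\sum_{i=0}^{T-2}S^i\exp(-n\gamma^i\delta').\tag{1}$$

When $T\ge3$ and their cost bound is scaled to 1, its conditions force $\gamma<\Delta/(2S)$ and $\delta'<\Delta^2/(8\alpha^2)$. Here $\alpha$ is the discount factor and $\Delta$ is the exact gap.

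A general *rule* is a possibly randomized function of the trees that returns a first action. It may use $S$, $\Delta$, the state and action sets, and the costs. Let $\mathcal E_n$ be the infimum, over rules, of the worst-case error probability over the above models with at most $S$ states per period. Set

$$t=\frac{S}{n\Delta^2}.$$

Our negative results use the following three-period *gamble model*, padded with cost-free periods if $T>3$. Let $s=S-1$, $u_1,\dots,u_s\ge0$ and $W=\sum_x(1+u_x)$. A sure first action costs $q_*$ and leads to a cost-free state. The other first action, the gamble, leads to $x\in\{1,\dots,s\}$ with probability $(1+u_x)/W$. There one either pays $1/2$ or accepts a terminal cost that is 1 with probability $u_x/(1+u_x)$ and 0 otherwise. A gamble tree therefore reveals $(x,1)$ with probability $u_x/W$ and $(x,0)$ with probability $1/W$, and

$$Q(\text{gamble})=\frac12-\frac1{2W}\sum_x(1-u_x)^+.\tag{2}$$

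The positive constants $c,C$ may change from line to line. They are absolute in Lemmas 3.1, 3.2 and 3.6 and in the appendices. Elsewhere they depend only on $A$ and $T$. For $N\sim\mathrm{Poi}(\lambda)$ we use the Chernoff bounds $P(N\le\lambda/2)\le e^{-\lambda/8}$ and $P(N\ge2\lambda)\le e^{-\lambda/3}$.

## 3. Optimal Probability Error Bounds

The plan is to describe an ideal randomized algorithm that is correct with probability $3/4$, but that uses more information than the trees contain. The probabilities of its possible answers can nevertheless be estimated without bias by using signed weights. Our rule returns the answer with the largest estimated probability.

A *signed kernel* maps each input measurably to a signed measure of total mass one. Its *norm* is the supremum of the total variation norms of these measures. Applied to a random input, it *emulates* a probability law if its expectation is that law. Ordinary randomization has norm one. Norms are submultiplicative under products and compositions. When kernels are applied to independent inputs, their products and compositions emulate those of the corresponding laws.

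**Lemma 3.1:** Let $w\ge1$. Suppose the input is an i.i.d. sample from a law $p$, with independent size $\mathrm{Poi}(\lambda)$. There are signed kernels of norm at most $e^{Cw}$, not depending on $p$ or $\lambda$, that emulate:

(a) for a given function $f$ with values in $[0,1]$, a variable $\tilde\theta$ with $E(\tilde\theta-\int f\,dp)^2\le C/(w\lambda)$;

(b) an integer $D\ge0$ with $E(1+D)^{-2}\le C/(w\lambda)$, together with $D$ variables that are i.i.d. from $p$ given $D$.

**Lemma 3.2:** Suppose the input is $N\ge1$ i.i.d. copies of $\xi\in[-1,1]$. There are signed kernels of norm at most $e^{CN}$, not depending on the law of $\xi$, that emulate estimates of $E\xi$ with root mean square error at most

$$\text{(a)}\quad \frac CN,\qquad\qquad\text{(b)}\quad \frac{C\log^{3/2}(2N)}{N}\,(E\xi^2)^{1/2}.$$

Both lemmas are proved in Appendix A.

We now construct the rule, assuming $t\ge1$. Let $C_1\ge1$ be a constant to be fixed in Lemma 3.4, and let $L\ge1$ be the least integer with $32^L\ge C_1t$. For $0\le j\le L$ put

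$$b=\frac n{12AT},\qquad b_j=2^{j-L}b,\qquad w_j=32^j,\qquad \epsilon_j=\Big(\frac S{b_jw_j}\Big)^{1/2}=8^{L-j}\epsilon_L.$$

List the actions at each state in exactly $A$ positions, repeating actions if necessary. Below, $a$ denotes a position. Let $\mu_k$ be the law of the period-$k$ state when positions are chosen uniformly at random. Then

$$\sum_a\sum_x\mu_k(x)p_k(y|x,a)=A\mu_{k+1}(y).\tag{3}$$

For $k<T$, a *$(k,a)$-record* is a pair $(X,Y)$ with $X\sim\mu_k$ and $Y\sim p_k(\cdot|X,a)$. It can be read from one path in one fresh tree. A *batch of mean $\lambda$* consists of $\mathrm{Poi}(\lambda)$ independent records. Its parts with different values of $X=x$ are independent samples from $p_k(\cdot|x,a)$, of sizes $\mathrm{Poi}(\lambda\mu_k(x))$. All batches below are independent.

**(i) Splitting.** For each $k<T$, take a batch of mean $b\Delta^2$. Split state $x$ into $g_k(x)$ copies, where $g_k(x)$ is one plus the number of records with $X=x$. From now on, each visit to $x$ is assigned to an independent uniform copy. This includes the initial state. Values are unchanged, (3) still holds, and each copy has mass $\mu_k(x)/g_k(x)$. We keep the notation $x,p_k,\mu_k$ for the split model.

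**(ii) Pilot values.** Put $V_T^j=J_T$ for all $j$. For $k=T-1,\dots,1$, take a $(k,a)$-batch of mean $b$ for each $a$. Let $\hat\theta(x,a)$ be the average of $V^0_{k+1}(Y)$ over its records with $X=x$, or 0 if there are none. Set

$$V_k^0(x)=\min\big\{1,\ \min_a[c_k(x,a)+\hat\theta(x,a)]\big\}.$$

**(iii) Seeds.** An *entry* is a triple $e=(k,j,x)$ with $k<T$ and $1\le j\le L$; we call $j$ its level. For each $(k,j,a)$ take two $(k,a)$-batches of mean $b_j$. To their parts at $x$, apply Lemma 3.1(a) and (b) respectively, with $w=w_j$ and $f=V^0_{k+1}$. Keep only the first $\min(D,2\cdot16^j)$ sampled states.

The outputs for all $a$ form the *seed* of $e$. The data thus define signed measures $\widetilde P_e$ on seeds, of norm at most $e^{Cw_j}$. Given steps (i) and (ii), these measures are independent, and their expectations $P_e$ are probability laws.

**(iv) Tables.** Given the seeds, we define tables $V_k^j$ backward in $k$. Fix $e=(k,j,x)$ and $a$, and let $\tilde\theta$ and $D$ be taken from the seed.

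If $D<2$, set the *correction* to 0. Otherwise let $h\le j$ be the largest integer with $2\cdot16^h\le D$. Using disjoint groups of the sampled states, estimate

- the mean of $V^i_{k+1}-V^{i-1}_{k+1}$, for each $j-h<i\le j$, by Lemma 3.2(b) with $16^{j-i}$ states;
- the mean of $V^{j-h}_{k+1}-V^0_{k+1}$, if $h<j$, by Lemma 3.2(a) with $16^h$ states.

At most $2\cdot16^h$ states are used. The correction is the sum of these estimates. Put

$$\widetilde Q_e(a)=c_k(x,a)+\tilde\theta+\text{correction},$$

and let $V_k^j(x)$ be $\min_a\widetilde Q_e(a)$, clipped to $[0,1]$. Each entry is drawn once, from a signed kernel of norm at most $e^{Cw_j}$, and all entries that read it see the same value.

**(v) Selection.** Draw $x\sim\mu_1$. The *answer* is the action minimizing $\widetilde Q_{(1,L,x)}$, with ties broken by position. For any signed seed measures $P'=(P'_e)$, their product followed by these kernels defines a signed measure. Let $\Psi_l(P')$ be the mass it gives to the answer $a_l$. The rule returns an action maximizing $\Psi_l(\widetilde P)$, which is a function of the observed records.

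The means of all batches sum to at most $6ATb=n/2$. If more than $n$ records are required, the rule returns an arbitrary action. This has probability at most $e^{-n/6}$, so we analyze the rule with an unlimited supply of records and add this term at the end.

Write $\|f\|_k^2=\sum_x\mu_k(x)f(x)^2$.

**Lemma 3.3:** Let $0<\eta\le1$. Outside an event of probability at most $Ce^{-c\eta n\Delta^2}$, steps (i) and (ii) give the following for every $k<T$:

(a) there are at most $3S$ states;

(b) the states with $\mu_k(x)>\tau:=16/(\eta b\Delta^2)$ have total mass less than $\eta$;

(c) $\|V_k^0-J_k\|_k\le C\sqrt{S/b}$.

*Proof.* Splitting adds $\mathrm{Poi}(b\Delta^2)$ states, and $b\Delta^2\le S$. So (a) fails in a given period with probability at most $e^{-S/3}$.

For (b), use the masses before splitting. Let $B$ be the set of states with $\mu_k(x)/g_k(x)>\tau$. It is a subset of a fixed set of at most $1/\tau$ states. It received at most $\mu_k(B)/\tau\le b\Delta^2\mu_k(B)/2$ records. A union bound over subsets of mass at least $\eta$ gives failure probability at most

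$$2^{1/\tau}e^{-\eta b\Delta^2/8}\le e^{-\eta b\Delta^2/16}.$$

For (c), condition on a splitting satisfying (a) and on $V^0_{k+1}$, and fix $a$. Let $\zeta_x$ be the error of $\hat\theta(x,a)$ as an estimate of the mean of $V^0_{k+1}$, and put $\lambda_x=b\mu_k(x)$. Then $Ee^{\lambda_x\zeta_x^2/8}\le3$. Indeed, sample sizes below $\lambda_x/2$ contribute at most $e^{-\lambda_x/8}e^{\lambda_x/8}=1$, and the others contribute at most 2 by Hoeffding's inequality. By independence,

$$P\big(b\|\zeta\|_k^2>40S\big)\le3^{3S}e^{-5S}\le e^{-S}.$$

Outside these events, (3) gives $\|V_k^0-J_k\|_k\le C\sqrt{S/b}+C\|V^0_{k+1}-J_{k+1}\|_{k+1}$, and (c) follows by induction. Since $S\ge n\Delta^2$, the failure probabilities sum as claimed. □

From now on we condition on an outcome of steps (i) and (ii) satisfying (a)–(c).

**Lemma 3.4:** Under the ideal seed laws $P=(P_e)$, the tables and the answer have a probability distribution. If $C_1$ is large enough in terms of $A$ and $T$, then $\Psi_1(P)\ge3/4$.

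*Proof.* Fix the tables of period $k+1$. Under $P_e$ and given $D$, each kernel in step (iv) receives its own i.i.d. inputs. By Lemma 3.2, integrating out the seed gives a probability law for $\widetilde Q_e$. Different entries have independent seeds. The first claim follows by backward induction.

For the rest of this proof, include expectation under this distribution in $\|\cdot\|_k^2$. We show by backward induction that

$$\|V_k^j-J_k\|_k\le C\epsilon_j,\qquad 0\le j\le L,\tag{4}$$

with $C$ independent of $j$ and $L$. This is trivial for $k=T$. For $j=0$ it follows from Lemma 3.3(c).

Let $j\ge1$, and write $pf=\sum_yp_k(y|x,a)f(y)$. The means estimated in step (iv) sum to $p(V^j_{k+1}-V^0_{k+1})$. If $h<j$, then $D<32\cdot16^h$, so the estimate from Lemma 3.2(a) has error at most $C/(1+D)$. If $D<2$, the whole correction has error at most $2/(1+D)$.

Hence, given the tables of period $k+1$, Lemmas 3.1 and 3.2 bound the root mean square of $\widetilde Q_e(a)-c_k(x,a)-pV^j_{k+1}$ by

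$$\frac C{\sqrt{w_jb_j\mu_k(x)}}+C\sum_{i=1}^j\frac{(1+j-i)^{3/2}}{16^{j-i}}\Big(p\big[(V^i_{k+1}-V^{i-1}_{k+1})^2\big]\Big)^{1/2}.$$

The first term has norm at most $C\epsilon_j$, by Lemma 3.3(a). By (3) and the induction hypothesis, the square root in the $i$th summand has norm at most $C\epsilon_i=C8^{j-i}\epsilon_j$. The sum therefore has norm at most

$$C\epsilon_j\sum_{r\ge0}(1+r)^{3/2}2^{-r}\le C\epsilon_j.$$

Likewise $p(V^j_{k+1}-J_{k+1})$ has norm at most $C\epsilon_j$. Thus

$$\|\widetilde Q_{(k,j,\cdot)}(a)-Q_k(\cdot,a)\|_k\le C\epsilon_j.\tag{5}$$

Minimizing over $a$ costs a factor of at most $\sqrt A$, and clipping does not increase the error. This proves (4).

Finally, $\epsilon_L^2\le12AT\Delta^2/C_1$. For large $C_1$, (5) and Chebyshev's inequality show that, with probability at least $3/4$, all estimates at the root have error below $\Delta/2$. The answer is then $a_1$. □

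**Lemma 3.5:** There is a deterministic $K$ with $1\le K\le e^{Ct}$ and the following property. Let $e=(k,j,x)$. Suppose that $P'_f\in\{P_f,\widetilde P_f\}$ for all entries $f$, and that $P'_f=P_f$ in the periods before $k$. Then switching $P'_e$ between $P_e$ and $\widetilde P_e$ changes each $\Psi_l(P')$ by at most $K\mu_k(x)$.

*Proof.* The seed of an entry determines which entries it reads. Give an entry of level $i$ the weight $w_i$. The entries read by an entry of level $j$ have total weight at most

$$2A\sum_{r=0}^j16^rw_{j-r}\le4Aw_j.$$

Fix the root entry and a configuration $\omega$ of seeds. Let $R(\omega)$ consist of the root and all entries that it reads directly or indirectly. For every $\omega$, this set has total weight at most $(4A)^Tw_L\le Ct$.

Let $\psi(\omega)$ be the signed mass of the answer $a_l$ given the seeds. The kernels of entries outside $R(\omega)$ have mass one and integrate out. So $\psi(\omega)$ depends only on the seeds in $R(\omega)$, and $|\psi|\le e^{Ct}$. The event $\{R(\omega)=R\}$ also depends only on the seeds in $R$. Hence $\Psi_l(P')$ is the average over the root of

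$$\sum_R\int\mathbf 1\{R(\omega)=R\}\,\psi(\omega)\prod_{f\in R}P'_f(d\omega_f).$$

Only terms with $e\in R$ are affected by the switch. Before or after it, their absolute values have total at most $e^{Ct}\,\mathbb P(e\in R(\omega))$. Here $\mathbb P$ draws the root from $\mu_1$ and the seeds independently from the normalized measures $|P'_f|/\|P'_f\|$.

Let $\pi_r(y)$ be the expected number of entries $(r,\cdot,y)$ in $R(\omega)$ under $\mathbb P$, so that $\pi_1=\mu_1$. Whether an entry belongs to $R(\omega)$ is independent of its own seed, and seeds before period $k$ have their ideal laws. For each $a$, a seed holds at most $2w_L$ sampled states, and each leads to at most two entries. So for $r<k$,

$$\pi_{r+1}(y)\le4w_L\sum_{z,a}\pi_r(z)p_r(y|z,a).$$

By (3), $\mathbb P(e\in R(\omega))\le\pi_k(x)\le(4Aw_L)^T\mu_k(x)$. Since $w_L\le Ct$, the lemma follows. □

**Lemma 3.6:** There are absolute constants $c,C,\Delta_0>0$ such that, for $S\ge2$, $T\ge3$, $\Delta\le\Delta_0$ and all $n\ge1$,

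$$\mathcal E_n\ge c\exp\big(-Cn\Delta^2e^{-ct}\big).$$

The proof is in Appendix B.

These lemmas give the main result. Once $n\Delta^2$ reaches $S$, the best exponent has the same order $n\Delta^2$ as in a one-period problem. Before that point, it is reduced by a factor exponential in $S/(n\Delta^2)$.

**Theorem 3.1:** Fix $A\ge2$ and $T\ge3$. There are constants $c,C>0$, depending only on $A$ and $T$, such that for all $S\ge2$, $n\ge1$ and $0<\Delta\le\Delta_0$,

$$c\exp\Big(-Cn\Delta^2e^{-cS/(n\Delta^2)}\Big)\ \le\ \mathcal E_n\ \le\ C\exp\Big(-cn\Delta^2e^{-CS/(n\Delta^2)}\Big).\tag{6}$$

The upper bound holds for all $0<\Delta<1$. For $\Delta\le\Delta_0$ and $\delta$ below an absolute constant, the least $n$ with $\mathcal E_n\le\delta$ lies between $cn_*$ and $Cn_*$, where

$$n_*=\frac1{\Delta^2}\left(\frac S{\log\big(2+S/\log(1/\delta)\big)}+\log\frac1\delta\right).\tag{7}$$

**Remark 3.1:** In (1), the horizon determines the powers of $S$ and $\Delta$. In (6) it enters only the constants. For example, $CS/(\Delta^2\log S)$ trees give error probability at most $Ce^{-\sqrt S}$, uniformly in $\Delta$.

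*Proof.* The lower bound is Lemma 3.6.

For the upper bound, first let $t\ge1$. Apply Lemma 3.3 with $\eta=1/(8KTL)$, and condition on its conclusions. Reveal the measures $\widetilde P_e$ one at a time, in decreasing order of period. The function $\Psi_l$ is multilinear and the measures are independent. So the conditional expectation of $\Psi_l(\widetilde P)$ is obtained by putting $P_e$ in place of every unrevealed $\widetilde P_e$.

This martingale runs from $\Psi_l(P)$ to $\Psi_l(\widetilde P)$. By Lemma 3.5, its increment at $(k,j,x)$ is at most $K\mu_k(x)$ in absolute value. The increments with $\mu_k(x)>\tau$ total less than $KTL\eta=1/8$. For the others, the squared bounds sum to at most $K^2TL\tau$. Azuma's inequality gives

$$P\big(|\Psi_l(\widetilde P)-\Psi_l(P)|\ge1/4\big)\le2\exp\Big(-\frac1{128K^2TL\tau}\Big).$$

If none of these deviations occurs, Lemma 3.4 gives $\Psi_1(\widetilde P)>1/2>\Psi_l(\widetilde P)$ for all $l\ge2$. The error probability is therefore at most

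$$e^{-n/6}+Ce^{-c\eta n\Delta^2}+2A\exp\big(-c\eta n\Delta^2/(K^2L)\big).$$

As $K$, $L$ and $1/\eta$ are at most $e^{Ct}$, this proves the upper bound for $t\ge1$. The argument uses $S$ only as a real upper bound on the number of states. If $t<1$, replace $S$ by $n\Delta^2$ and decrease $c$.

For (7), put $\ell=\log(1/\delta)$, $v=\log(2+S/\ell)$ and $y=n\Delta^2$. Note that

$$S/v+\ell=\ell\big(1+(e^v-2)/v\big)\ge c\,\ell e^{v/2}.$$

If $y\ge B(S/v+\ell)$ with $B$ large, then $e^{-CS/y}\ge e^{-v/2}$. The upper bound in (6) is then at most $Ce^{-cB\ell}\le\delta$.

Conversely, suppose $\mathcal E_n\le\delta$ with $\delta$ small. Lemma 3.6 gives $ye^{-ct}\ge c\ell$. In particular $y\ge c\ell$. Also $S/\ell=ty/\ell\ge cte^{ct}$, so $t\le Cv$ and $y=S/t\ge cS/v$. □

## 4. Extensions

Theorem 3.1 remains true if the data are $n$ trajectories from $x_1$ whose actions the algorithm chooses adaptively. The upper bound holds because each record uses one trajectory. The lower bound holds because an adaptively controlled trajectory can be read from a fresh tree.

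We next sharpen (1) for the sample path rule itself. The proof also covers countable state spaces; Fu and Jin left the rate for infinite state spaces open. It adapts two ideas to trees with random visit counts: the conditional expectation view of empirical models (Grünewälder and Obermayer 2011), and the union bound over policies used by Kalyanakrishnan et al. (2025).

**Theorem 4.1:** Let the state sets be countable, and let $F$ be a finite set of pairs $(k,x)$ with $2\le k<T$. Let $\tau_F$ be the supremum over policies of the probability of visiting a pair outside $F$ in these periods. If $\tau_F<\Delta$, then

$$P(\hat a_1(n)\ne\{a_1\})\le(m-1)A^{|F|}\big(1-(\Delta-\tau_F)^2\big)^n.$$

With at most $S$ states per period, this gives the bound $(m-1)A^{S(T-2)}(1-\Delta^2)^n$. On every countable model,

$$\limsup_{n\to\infty} n^{-1}\log P(\hat a_1(n)\ne\{a_1\})\le\log(1-\Delta^2).$$

The rate is optimal among all rules: $\mathcal E_n\ge(1-\Delta^2)^n/(4\sqrt n)$ for $S\ge2$.

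*Proof.* In the trees for one first action, condition on the number of nodes having each combination of period, state and vector of children. All forests with these counts are equally likely. The number of ways to assign the child vectors in a period depends only on the counts. That assignment is therefore uniform given the earlier ones. Consequently, the path of a fixed Markov policy $\pi$ in any one tree is conditionally a Markov chain with the empirical transitions.

For a bounded path function $G$, its empirical-model mean $\widehat E^\pi G$ is thus the conditional expectation of an average of $n$ independent copies of $G$. Jensen's inequality gives

$$E\exp\big(\theta n\widehat E^\pi G\big)\le\big(E^\pi e^{\theta G}\big)^n,\qquad\theta\in\mathbb R.\tag{8}$$

Let $G$ be the total cost, and let $G_F$ equal $G$ on paths that stay in $F$ and 0 otherwise. Let $\pi^*$ be an optimal policy. Fix a cheapest action at each state of period $T$. If the rule errs, then for some $l\ge2$ and one of at most $A^{|F|}$ fixed policies $\pi$ starting with $a_l$,

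$$\widehat E^\pi G_F\le\widehat Q(a_l)\le\widehat Q(a_1)\le\widehat E^{\pi^*}G.$$

Put $d=\Delta-\tau_F$, $q=Q(a_1)$ and $q'=E^\pi G_F\ge q+d$. Choose $e^\theta=(1+d)/(1-d)$. The two forests are independent. By (8) and convexity on $[0,1]$, the displayed event has probability at most the $n$th power of

$$(1-q+qe^\theta)(1-q'+q'e^{-\theta})=\frac{(1-d+2dq)(1+d-2dq')}{1-d^2}\le\frac{(1-d(q'-q))^2}{1-d^2}\le1-d^2.$$

A union bound proves the first claim. Under every policy, the period-$k$ law is at most $A^{k-1}\mu_k$. So $\tau_F\to0$ as $F$ exhausts the pairs, which gives the limit.

For the lower bound, take two first actions with Bernoulli costs of means $(1\pm\Delta)/2$, and a second model with the means exchanged. The $\binom{2n}n\ge4^n/(2\sqrt n)$ outcomes with equal sample sums each have probability $((1-\Delta^2)/4)^n$ in both models. On each such outcome, any answer is wrong in one of the two models. □

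**Remark 4.1:** The sample path rule does not attain (6). Take the gamble model with all $u_x=1$ and $q_*=1/2-\Delta$. Suppose $\Delta\le1/16$ and $\lambda:=n/s\le1/(256\Delta^2)$. Let $R_x$ be the number of ones minus the number of zeros observed at $x$. Then $\widehat Q(\text{gamble})=1/2-(2n)^{-1}\sum_xR_x^-$, where $R^-=\max(-R,0)$.

Since $ER_x^2=\lambda$ and $ER_x^4\le\lambda+3\lambda^2$, Hölder's inequality gives $E|R_x|\ge\lambda/\sqrt{1+3\lambda}\ge8\lambda\Delta$. By symmetry, $E\widehat Q(\text{gamble})\le1/2-2\Delta$. Changing one tree changes the estimate by at most $1/n$. By McDiarmid's inequality, the rule is *wrong* with probability at least $1-e^{-2n\Delta^2}$. In the range $CS/\log S\le n\Delta^2\le(S-1)/256$, its worst-case error therefore tends to 1 as $S\to\infty$, while that of our rule tends to 0.

The constants in our upper bound grow at least exponentially with $T$, and we do not claim that the rule of Section 3 is practical. The optimal dependence on $A$ and $T$ is not determined here.

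## Appendix A. Proofs of Lemmas 3.1 and 3.2

Let $\kappa$ be the probability density proportional to $(\sin(z/4)/(z/4))^4$. It is even and entire, with finite second moment. Its Fourier transform $\hat\kappa$ is nonnegative and supported on $[-1,1]$. For real $v$ and $y$,

$$|\kappa(v+iy)|\le Ce^{|y|}\min(1,v^{-4}).\tag{9}$$

**Lemma A1:** Let $u\mapsto\nu_u$ be an entire function with values in the complex measures, under the total variation norm. Suppose that $\nu_u$ is a probability law for $u\ge0$, and that $\|\nu_{z^2}\|\le Be^{\beta|\operatorname{Im}z|}$. Define $K_N$ by $e^u\nu_u=\sum_NK_Nu^N/N!$. Then $N\mapsto K_N$ is a signed kernel of norm at most $CBe^{\beta^2/4}$, and it emulates $\nu_u$ when $N\sim\mathrm{Poi}(u)$.

*Proof.* The $K_N$ are real and have mass one, because $\nu_u$ is a probability law for $u\ge0$. Emulation is the defining identity, and $\|K_0\|=1$.

For $N\ge1$, apply Cauchy's formula on the circle $u=Ne^{i\varphi}$. With $y=\sqrt N\sin(\varphi/2)$ we have $\operatorname{Re}u=N-2y^2$. By Stirling's formula,

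$$\|K_N\|\le\frac{BN!\,e^N}{2\pi N^N}\int_{-\pi}^\pi e^{-2y^2+\beta|y|}\,d\varphi\le CBe^{\beta^2/4}\sqrt N\int_{-\pi}^\pi e^{-y^2}\,d\varphi.$$

The last integral is at most $C/\sqrt N$, since $|y|\ge\sqrt N|\varphi|/\pi$. □

*Proof of Lemma 3.1.* (a) Let $\nu_{z^2}$ have density

$$\sqrt w\,\big[\kappa(\sqrt w(v-z))+\kappa(\sqrt w(v+z))\big],\qquad v>0.$$

This expression is even in $z$, and by (9) it satisfies Lemma A1 with $\beta=\sqrt w$. For real $z$ it is the law of $|z+Z/\sqrt w|$, where $Z\sim\kappa$.

For each observation $Y$, toss a coin with heads probability $f(Y)$. The numbers of heads and tails are independent Poisson variables with means $\lambda\theta$ and $\lambda(1-\theta)$, where $\theta=\int f\,dp$. Applying the kernel to both emulates a vector $\mathbf v$ with $E|\mathbf v-\mathbf z|^2\le C/w$, where $\mathbf z=(\sqrt{\lambda\theta},\sqrt{\lambda(1-\theta)})$. Put $\tilde\theta=v_1^2/|\mathbf v|^2$. Then

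$$|\tilde\theta-\theta|\le2\left|\frac{\mathbf v}{|\mathbf v|}-\frac{\mathbf z}{|\mathbf z|}\right|\le\frac{4|\mathbf v-\mathbf z|}{\sqrt\lambda},$$

which proves (a).

(b) Let $B_d$ be the Bessel functions, defined by $e^{iz\sin\varphi}=\sum_{d\in\mathbb Z}B_d(z)e^{id\varphi}$. By Parseval's identity, $\sum_d|B_d(z)|^2\le e^{2|\operatorname{Im}z|}$, and the sum is 1 for real $z$. The entire function $B_d(z)^2$ is even, is nonnegative on the real line, and vanishes to order $2|d|$ at 0.

Give $(d_1,d_2,d_3)\in\mathbb Z^3$ the weight $\prod_rB_{d_r}(\sqrt{wu})^2$. Let $\nu_u$ be the image of these weights under $D=\max_r|d_r|$. It is coordinatewise entire and locally bounded in norm, so Lemma A1 applies with $\beta=6\sqrt w$.

Since $\nu_u(\{D\})$ vanishes to order at least $D$ at $u=0$, the measure $K_N$ is supported on $\{0,\dots,N\}$. We may therefore draw $D$ from $K_N$ and output the first $D$ of the $N$ observations. This emulates $D\sim\nu_\lambda$ together with $D$ i.i.d. draws from $p$.

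Put $z=\sqrt{w\lambda}$; we may assume $z\ge1$. For $|d|\le z/2$ we have $|B_d(z)|\le Cz^{-1/2}$. This follows from van der Corput's lemma applied to $B_d(z)=\pi^{-1}\int_0^\pi\cos(d\varphi-z\sin\varphi)\,d\varphi$. Where $|\cos\varphi|\ge3/4$, the phase has a monotone derivative of size at least $z/4$. Elsewhere its second derivative is at least $z/2$.

It follows that $P(D\le d)\le C(d+1)^3/z^3$ for all $d\ge0$, the case $d>z/2$ being trivial. Summation by parts gives

$$E(1+D)^{-2}\le\sum_{d\ge0}\frac2{(d+1)^3}\min\Big\{1,\frac{C(d+1)^3}{z^3}\Big\}\le\frac C{z^2}.\qquad\square$$

For Lemma 3.2 we need a coefficient bound. Suppose a polynomial of degree at most $q$ takes values in a normed space and has norm at most 1 on $[0,1]$. Then the norms of its coefficients sum to at most $(4e)^q$. To see this, interpolate at the points $j/q$. The coefficients of the $j$th Lagrange polynomial have absolute sum at most $(2q)^q/(j!(q-j)!)$, and these numbers sum to $(4q)^q/q!$.

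For an integer $d\ge1$, define a polynomial $F$ of degree $d-1$ by

$$F(\sin^2\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2=\frac1{d^2}\sum_{r,r'=1}^d\cos\big(2(r-r')\vartheta\big).$$

The two expressions show that, for $\rho\in[0,1]$,

$$0\le F(\rho)\le\min\{1,1/(d^2\rho)\},\qquad1-F(\rho)\le2d^2\rho.\tag{10}$$

**Lemma A2:** From $4d$ independent coins of unknown bias $\rho$, a signed kernel of norm at most $e^{Cd}$ emulates a variable $\tilde\rho$ with $E(\tilde\rho-\rho)^2\le C\rho/d^2$.

*Proof.* Let $\varepsilon$ have density proportional to $F(\sin^2\varepsilon)^3$ on $[-\pi/2,\pi/2]$. By (10), $E\varepsilon^4\le C/d^4$. Write $\rho=\sin^2\vartheta$. Let $\tilde\rho=0$ with probability $F(\rho)$, and otherwise let $\tilde\rho=\sin^2(\vartheta+\varepsilon)$. Since $|\sin^2(\vartheta+\varepsilon)-\rho|\le2\sqrt\rho\,|\varepsilon|+\varepsilon^2$, (10) gives

$$E(\tilde\rho-\rho)^2\le F(\rho)\rho^2+C(1-F(\rho))\big(\rho d^{-2}+d^{-4}\big)\le C\rho/d^2.$$

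The law of $\sin^2(\vartheta+\varepsilon)$ is the image under $\sin^2$ of the density proportional to $F(\sin^2(v-\vartheta))^3$ on $|v|\le\pi/2$. It is an even trigonometric polynomial in $2\vartheta$ of degree below $3d$, and hence a polynomial in $\rho$.

So the law of $\tilde\rho$ has the form $\sum_{j<4d}\rho^j\gamma_j$, where the $\gamma_j$ are signed measures. The coefficient bound gives $\sum_j\|\gamma_j\|\le e^{Cd}$. Moreover, $\gamma_0$ has mass one and the others have mass zero. Replacing $\rho^j$ by the product of the first $j$ coins gives the kernel. □

*Proof of Lemma 3.2.* For $N$ below an absolute constant, output 0. Otherwise, part (a) follows from Lemma A2 with $d=\lfloor N/4\rfloor$ and coins of heads probability $(1+\xi)/2$.

For (b), we first emulate a truncation level. Let $U$ have density $f$ proportional to $F^3$ on $[0,1]$. By (10), $f\le Cd^2$ and $EU\le C/d^2$. Let $R$ be the $(1-U)$-quantile of $|\xi|$. Then, for an independent copy of $\xi$,

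$$ER^2\le Cd^2E\xi^2,\qquad P(|\xi|>R)\le C/d^2.\tag{11}$$

By the coefficient bound, $f(u)=\sum_{j<3d}\beta_j(j+1)(1-u)^j$, where $\sum\beta_j=1$ and $\sum|\beta_j|\le e^{Cd}$. If $U$ had density $(j+1)(1-u)^j$, then $R$ would be distributed as $\max_{i\le j+1}|\xi_i|$. The kernel that puts mass $\beta_j$ on this maximum therefore emulates $R$.

If $R=0$, output 0. Otherwise put $r_i=2^{-i}R$ for $0\le i\le\lceil2\log_2d\rceil$. For each $i$ and each sign $\sigma$, let

$$\rho_{\sigma i}=E\big[(|\xi|/r_i)\,\mathbf 1\{r_i/2<\sigma\xi\le r_i\}\ \big|\ R\big].$$

A coin of this bias can be made from one fresh input. Estimate each $\rho_{\sigma i}$ by Lemma A2, and output $\sum_{\sigma,i}\sigma r_i\tilde\rho_{\sigma i}$.

Since $\sum r_i^2\rho_{\sigma i}\le2E\xi^2$, the estimates contribute root mean square error at most

$$\frac Cd\sum_{\sigma,i}r_i\sqrt{\rho_{\sigma i}}\le\frac Cd\sqrt{\log(2d)\,E\xi^2}.$$

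Given $R$, the omitted values of $\xi$ contribute at most $R/d^2+\big(E\xi^2\cdot P(|\xi|>R\mid R)\big)^{1/2}$. By (11), this has root mean square at most $C(E\xi^2)^{1/2}/d$.

The construction uses at most $Cd\log(2d)$ inputs and has norm at most $e^{Cd\log(2d)}$. Taking $d$ to be a small constant multiple of $N/\log(2N)$, rounded down, proves (b). □

## Appendix B. Proof of Lemma 3.6

The two Bernoulli models in the proof of Theorem 4.1 have data laws $P$ and $P'$ with $\sum\sqrt{PP'}=(1-\Delta^2)^n$. Cauchy–Schwarz gives $\sum\min(P,P')\ge\frac12(\sum\sqrt{PP'})^2$. So for $\Delta\le1/2$,

$$\mathcal E_n\ge\tfrac14e^{-4n\Delta^2}.$$

This proves the lemma when $t\le t_0$, for any absolute $t_0$. It also proves it when $t>t_0$ and $S\le S_0$, since $n\Delta^2$ is then bounded. We may therefore assume that $t$ and $S$ exceed large absolute constants.

*Two priors.* Put $\kappa_0(z)=\kappa(z)(1+\cos2z)$ and $\kappa_1(z)=\kappa(z)(1-\cos2z)$. These are even probability densities, because $\hat\kappa(2)=0$. Let $m_i=\int|z|\kappa_i(z)\,dz$. The identity $|z|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega z)\,\omega^{-2}d\omega$ gives

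$$8\beta:=m_1-m_0=\frac2\pi\int\frac{\hat\kappa(\omega-2)}{\omega^2}\,d\omega>0.$$

Set $\eta=2\Delta/\beta$. Under hypothesis $i$, draw $Z_1,\dots,Z_s$ independently from $\kappa_i$, and use the gamble model with

$$u_x=(1+\eta Z_x)^2,\qquad q_*=\frac12-\frac{\eta(m_0+m_1)}8.$$

For a large absolute constant $C_2$, let $\mathcal G_i$ be the event

$$\Big|\frac1s\sum_x2Z_x^--m_i\Big|\le\beta,\qquad\frac1s\sum_xZ_x^2\le C_2.$$

We always have $|(1-u_x)^+-2\eta Z_x^-|\le\eta^2Z_x^2$. On $\mathcal G_i$ we also have $|W/s-2|\le C\eta$. So if $\Delta_0$ is small enough, (2) gives, on $\mathcal G_i$,

$$\Big|Q(\text{gamble})-\Big(\frac12-\frac{\eta m_i}4\Big)\Big|\le\frac{\eta\beta}4+C\eta^2\le\frac{\eta\beta}2.$$

Thus the sure action is better by at least $\Delta$ on $\mathcal G_0$, and the gamble is better by at least $\Delta$ on $\mathcal G_1$.

*The counts are close.* Let $\lambda=8n/s$. Given the $Z_x$, take independent counts $N_x\sim\mathrm{Poi}(\lambda u_x)$ and $N'_x\sim\mathrm{Poi}(\lambda)$ of the outcomes $(x,1)$ and $(x,0)$. Arrange the outcomes in uniformly random order. Given that there are at least $n$ of them, the first $n$ are distributed as $n$ gamble trees.

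Let $\tau$ be the total variation distance between the laws of $N_x$ under the two hypotheses. For complex $\zeta$, the sequence $\Pi(\zeta)=(e^{-\zeta^2}\zeta^{2j}/j!)_{j\ge0}$ has $\ell^1$ norm $e^{2(\operatorname{Im}\zeta)^2}$. Shifting the line of integration to $\operatorname{Im}z=y>0$, as (9) permits, gives

$$\tau\le\Big\|\int\Pi\big(\sqrt\lambda(1+\eta z)\big)\kappa(z)e^{2iz}\,dz\Big\|_1\le Ce^{2\lambda\eta^2y^2-y}.$$

Taking $y=1/(4\lambda\eta^2)$, we obtain

$$\tau\le Ce^{-1/(8\lambda\eta^2)}\le Ce^{-\beta^2t/512}.\tag{12}$$

*Coupling.* Independently for each $x$, couple the pairs $(Z_x,N_x)$ under the two hypotheses so that the counts agree with probability $1-\tau$. Use the same $N'_x$ under both. Let $\mathcal C$ be the event that all counts agree, so that $P(\mathcal C)=(1-\tau)^s$.

Given $\mathcal C$, the $Z_x$ of each hypothesis are still i.i.d. For $\tau\le1/2$, their second moment at most doubles. By Cauchy–Schwarz, the mean of $2Z_x^-$ moves from $m_i$ by at most $C\sqrt\tau$. For large $C_2$, $t_0$ and $S_0$, the Markov and Chebyshev inequalities therefore give $P(\mathcal G_0\cap\mathcal G_1\mid\mathcal C)\ge1/2$. Independently, $\sum_xN'_x\sim\mathrm{Poi}(8n)$ is at least $n$ with probability at least $1/2$.

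Use the same ordering and the same randomization of the rule under both hypotheses. When all these events occur, the rule gives the same answer in two admissible models with different optimal actions. Its two error probabilities thus sum to at least $\frac14(1-\tau)^s$, so

$$\mathcal E_n\ge\tfrac18e^{-2S\tau}.$$

By (12), $S\tau\le Cn\Delta^2\,te^{-\beta^2t/512}\le Cn\Delta^2e^{-ct}$, which completes the proof. □
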